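\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A Static Criterion for Chaos of Random Sets and Monotone Functionals on the Poisson Space}
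\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which random subsets of a simple Poisson process, of finite mean size, are chaotic under the Ornstein--Uhlenbeck dynamics. A \emph{witness} for a point of the set is a bounded group of other points of the process which, when planted in a fresh sample, returns that point to the set with probability bounded away from zero. We prove that a set is chaotic if and only if its typical point has no witness, and that one static quantity determines the overlap at each fixed time $t\le1$ up to a power. This gives a necessary and sufficient condition for the superconcentration of monotone Poisson functionals, and a Talagrand-type variance bound which needs no monotonicity. The main tool is a logarithmic Sobolev inequality for weights whose correlation functions satisfy a Ruelle bound $K^n$, $K\ge1$. Its constant $2+\log K$ is optimal for $K=1$, and within an additive $2$ of optimal for every $K$. As applications, we obtain superconcentration for all square-integrable functionals of the large clusters in critical planar Boolean percolation, and for all square-integrable homotopy invariants of the dense Vietoris--Rips complex on the torus.
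\end{abstract}

\section{Introduction}\label{sec:intro}

A function of many independent inputs is called \emph{superconcentrated} if its variance is of smaller order than the Poincar\'e bound. Chatterjee \cite{Cha} showed that this is equivalent to \emph{chaos}: the gradient, which often encodes a random set such as an optimal path, loses its memory under a small perturbation. On the Gaussian space and on the uniform discrete cube there is a convenient test for chaos. By hypercontractivity, a random set is chaotic as soon as each given site belongs to it with small probability. This is the mechanism behind the inequalities of Kahn, Kalai and Linial \cite{KKL} and of Talagrand \cite{Tal}.

The Poisson space has neither hypercontractivity nor a logarithmic Sobolev inequality in the usual sense \cite{BL,Sur}. The known substitutes include Wu's modified inequality \cite{Wu} and the restricted hypercontractivity of Nourdin, Peccati and Yang \cite{NPY}, which applies to decreasing functionals. Stopping sets \cite{LPY} and spectral point processes \cite{BPY} have been used for the related problem of noise sensitivity. Recently, Bhattacharjee and O'Clarey \cite{BO} developed Chatterjee's equivalence for Poisson functionals, introduced chaotic subsets of a Poisson process, and found such sets in continuum percolation and in dense random geometric graphs. Their examples are treated one at a time, and they point out the difficulty of establishing either property in general. Our aim is to identify what these sets have in common.

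Let $\eta$ be a Poisson process with $\sigma$-finite intensity measure $\lambda$ on a Borel space $\X$. We fix sets of finite measure increasing to $\X$, and let $\Nb$ be the space of counting measures that are finite on each of them. For measurable $F:\Nb\to\R$, put
\[
D_xF(\mu)=F(\mu+\delta_x)-F(\mu),\qquad \En(F)=\E\int_\X (D_xF(\eta))^2\,\lambda(\dd x).
\]
We write $F\in\dom D$ if $\E F(\eta)^2$ and $\En(F)$ are finite. The Poincar\'e inequality reads $\Var(F)\le\En(F)$. The Ornstein--Uhlenbeck perturbation of $\eta$ at time $t>0$ can be realised as
\begin{equation}\label{eq:coupling}
\eta=\xi+\zeta,\qquad \eta^t=\xi+\zeta',
\end{equation}
where $\xi,\zeta,\zeta'$ are independent Poisson processes with intensity measures $e^{-t}\lambda$, $(1-e^{-t})\lambda$ and $(1-e^{-t})\lambda$.

A \emph{random set} is a rule $A$ selecting a subset $A(\mu)$ of the points of each $\mu\in\Nb$, such that $\ind\{x\in A(\mu)\}$ is jointly measurable and $0<\E|A(\eta)|<\infty$. Whenever we discuss random sets, $\lambda$ is assumed to be diffuse. We write $A=A^0=A(\eta)$ and $A^t=A(\eta^t)$. In asymptotic statements, all objects may depend on a parameter $s\to\infty$. The following notions are those of \cite[Section 1]{BO}.

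\begin{definition}\label{def:chaos}
Functionals $F_s\in\dom D$ with $\En(F_s)>0$ are \emph{superconcentrated} if $\Var(F_s)/\En(F_s)\to0$. Random sets $A_s$ are \emph{chaotic} if there are $\eps_s,\delta_s\to0$ such that $e^{-t}\E|A_s^0\cap A_s^t|\le\eps_s\E|A_s|$ for all $t\ge\delta_s$.
\end{definition}

The chaotic sets in \cite{BO} all contain a vanishing fraction of the points, but this is not what makes them chaotic. Consider the endpoints of isolated edges in a random geometric graph. They are rare both when the mean degree tends to infinity and when it tends to zero. In the second case, however, an isolated edge typically persists until one of its endpoints dies, so there is no chaos. One is led to ask:
\begin{center}
\emph{Which random subsets of a Poisson process are chaotic,\\ and can this be decided without reference to the dynamics?}
\end{center}
In the sparse example, the membership of a point is explained by one other point. We show that explanations of this kind are the only obstruction to chaos.

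\begin{definition}\label{def:witness}
For a random set $A$, a point $x\in\X$ and a deterministic finite configuration $\sigma$, let
\[
p_A(x,\sigma)=\P\big(x\in A(\eta+\sigma+\delta_x)\big).
\]
A \emph{$k$-witness} for $x\in A(\mu)$ is a configuration $\sigma\le\mu-\delta_x$ of at most $k$ points with $p_A(x,\sigma)\ge e^{-k}$.
\end{definition}

\noindent\textbf{Notation.} The letters $\sigma,\nu$ always denote finite, possibly empty, configurations, and $|\sigma|$ is the number of points of $\sigma$. We write $\sigma\le\mu$ if $\sigma$ is contained in $\mu$. For functions on $\X\times\Nb$ we set $\langle g,h\rangle=\E\int_\X g(x,\eta)h(x,\eta)\,\lambda(\dd x)$ and $\|g\|^2=\langle g,g\rangle$. Finally, $z_\pm=\max(\pm z,0)$, $a\wedge b=\min(a,b)$, and $B(x,r)$ is a closed ball.

\section{Main results}\label{sec:main}

\subsection{Chaos and witnesses}\label{sec:criterion}

Let $g:\X\times\Nb\to[0,\infty)$ be measurable with $0<\|g\|<\infty$. Its dynamical behaviour is described by
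\[
\varphi_g(t)=\frac1{\|g\|^2}\int_\X\E[g(x,\eta)g(x,\eta^t)]\,\lambda(\dd x),\qquad
T(g)=\int_0^\infty e^{-t}\varphi_g(t)\,\dd t.
\]
Both quantities lie in $(0,1]$. Up to normalisation, $T(g)$ is the integral estimated in \cite[Section 2.2]{BO}. We compare them with a static quantity, defined through a maximal function:
\begin{equation}\label{eq:M}
Mg(x,\mu)=\sup_{\sigma\le\mu}\,e^{-|\sigma|}\,\E g(x,\eta+\sigma),\qquad
\Theta(g)=\frac{\langle g,Mg\rangle}{\|g\|^2}.
\end{equation}
Thus one may keep any finite part of $\mu$, paying a factor $e^{-1}$ for each point, and plant it in a fresh sample. The points of $\mu$ can be enumerated measurably \cite[Chapter 6]{LP}, so $Mg$ is measurable.

\begin{theorem}\label{thm:main}
For every measurable $g\ge0$ with $0<\|g\|<\infty$,
\begin{equation}\label{eq:main}
\Theta(g)^2\le\varphi_g(t)\le\Theta(g)^{t/(3+t)},\qquad 0<t\le1,
\end{equation}
and the upper bound holds for all $t>0$. Moreover,
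\begin{equation}\label{eq:mainT}
\Theta(g)^2\le T(g)\le\frac{3}{1+\log(1/\Theta(g))}.
\end{equation}
\end{theorem}

For a random set $A$, take $g_A(x,\mu)=\ind\{x\in A(\mu+\delta_x)\}$. Then $Mg_A=e^{-c_A}$, where
\[
c_A(x,\mu)=\inf_{\sigma\le\mu}\big(|\sigma|-\log p_A(x,\sigma)\big)
\]
is the cost of the cheapest witness. By the Mecke formula,
\[
\Theta(A):=\Theta(g_A)=\frac1{\E|A|}\,\E\sum_{x\in A}e^{-c_A(x,\eta-\delta_x)}.
\]
The next result answers our question. Its last assertion says that when the overlap is not negligible, a typical surviving point has a witness which has survived along with it.

\begin{corollary}\label{cor:sets}
Random sets have the following properties.
\begin{enumerate}
\item[(i)] For $0<t\le1$,
\[
e^{-t}\,\Theta(A)^2\le\frac{\E|A^0\cap A^t|}{\E|A|}\le e^{-t}\,\Theta(A)^{t/(3+t)}.
\]
\item[(ii)] The sets $A_s$ are chaotic if and only if, for every fixed $k\in\N$,
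\[
\E\big|\{x\in A_s: x\text{ has a $k$-witness}\}\big|=o(\E|A_s|).
\]
\item[(iii)] For all $t>0$,
\[
\frac{\E\sum_{x\in A^0\cap A^t}c_A\big(x,(\eta\cap\eta^t)-\delta_x\big)}{\E|A^0\cap A^t|}
\le\Big(1+\frac3t\Big)\log\frac{e^{-t}\,\E|A|}{\E|A^0\cap A^t|}.
\]
\end{enumerate}
\end{corollary}

We turn to functionals. Call $F$ \emph{monotone} if $D_xF(\mu)D_xF(\mu')\ge0$ for all $x,\mu,\mu'$. The direction of monotonicity may depend on $x$, as it does for crossings in Voronoi percolation. This class contains the functionals in Corollaries 2.3 and 2.5 of \cite{BO}.

\begin{corollary}\label{cor:var}
Let $F\in\dom D$ with $\En(F)>0$, and put $g(x,\mu)=|D_xF(\mu)|$. Then
\begin{equation}\label{eq:varup}
\Var(F)\le\frac{3\,\En(F)}{1+\log(1/\Theta(g))}.
\end{equation}
With $\theta(x)=\E[g(x,\eta)Mg(x,\eta)]/\E g(x,\eta)^2$ and $0/0:=1$, one also has
\begin{equation}\label{eq:tal}
\Var(F)\le3\int_\X\frac{\E(D_xF)^2}{1+\log(1/\theta(x))}\,\lambda(\dd x).
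\end{equation}
If $F$ is monotone, then in addition $\Var(F)\ge\Theta(g)^2\En(F)$. In particular, monotone functionals $F_s$ are superconcentrated if and only if $\Theta(|DF_s|)\to0$.
\end{corollary}

If $g(x,\cdot)$ is decreasing, the supremum in \eqref{eq:M} is attained at the empty configuration, and $\theta(x)=(\E g(x,\eta))^2/\E g(x,\eta)^2$. Then \eqref{eq:tal} is, up to constants, the $L^1$--$L^2$ inequality of \cite[Theorem 1.6]{NPY}; see also \cite[Theorem 2.6]{BO}. That inequality is false for general $F$ \cite[Section 1.4.1]{NPY}, whereas \eqref{eq:tal} holds on all of $\dom D$.

\begin{remark}
Both types of behaviour allowed by Theorem \ref{thm:main} occur. Let $\lambda(\X)=s<\infty$. For $g=\ind\{\mu(\X)=0\}$ one finds $\Theta=e^{-s}$, $\varphi_g(t)=\Theta^{1-e^{-t}}$ and $T=(1-e^{-s})/s$. Hence the exponent in the upper bound of \eqref{eq:main} has the right order, and so does the upper bound in \eqref{eq:mainT}. For $g=\ind\{m\text{ divides }\mu(\X)\}$, each of $\Theta$, $\varphi_g(t)$ and $T$ tends to $1/m$ as $s\to\infty$, so the exponent $2$ in the lower bounds cannot be replaced by one smaller than $1$. Finally, $F=(-1)^{\mu(\X)}$ is superconcentrated although $\Theta(|DF|)=1$. Monotonicity therefore cannot be dropped from the converse in Corollary \ref{cor:var}.
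\end{remark}

The idea that stability is caused by small planted configurations goes back to the work of Friedgut and Bourgain \cite{Fri} on coarse thresholds; see also Hatami \cite{Hat}, and Lifshitz and Minzer \cite{LM} on noise sensitivity for biased measures. The closest results to ours concern the biased cube. Keevash, Lifshitz, Long and Minzer \cite[Theorem 1.8]{KLLM} proved that a rare event is noise sensitive if it stays rare after planting \emph{any} bounded set. Keller, Lifshitz and Marcus \cite{KLM} obtained hypercontractive inequalities of the sharp order for such \emph{global} functions. Globalness is sufficient but not necessary, since one exceptional configuration destroys it. In Theorem \ref{thm:main} there is no such hypothesis. The planted points must be found inside the sample, and this is what allows a bound in both directions.

\subsection{A logarithmic Sobolev inequality}\label{sec:lsi}

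For $b\ge0$, call a measurable $w:\Nb\to[0,\infty]$ \emph{$b$-admissible} for $\eta$ if
\begin{equation}\label{eq:adm}
\E w(\eta+\sigma)\le e^{b|\sigma|}\qquad\text{for all finite }\sigma.
\end{equation}
If $w$ is the density of a point process with respect to the law of $\eta$, then the left-hand side is the correlation function of that process, and \eqref{eq:adm} is a Ruelle bound.

\begin{theorem}\label{thm:lsi}
Let $w$ be $b$-admissible and $f\in\dom D$. Then $f^2(\log w)_+$ is integrable, and
\begin{equation}\label{eq:lsi}
\E\big[f(\eta)^2\log w(\eta)\big]\le(2+b)\,\En(f).
\end{equation}
In particular, if $\E f(\eta)^2=1$ and $\E f(\eta+\sigma)^2\le K^{|\sigma|}$ for all $\sigma$, where $K\ge1$, then
\[
\E[f^2\log f^2]\le(2+\log K)\,\En(f).
\]
The constant in \eqref{eq:lsi} cannot be replaced by one smaller than $\max(2,b)$.
\end{theorem}

Wu's inequality \cite{Wu} bounds the entropy by a multiple of $\En(f)$ under the pointwise condition $f(\mu+\delta_x)^2\le Kf(\mu)^2$. In \eqref{eq:lsi} the condition is imposed only on average, and only on the weight. We follow the route of Gross \cite{Gro}, through a two-point inequality, an induction and a limit theorem. Admissibility is not preserved under conditioning on the absence of a point, so the usual tensorisation is unavailable. It is replaced by a nonlinear splitting of $f$ in Lemma \ref{lem:two}. The argument does not use global hypercontractivity. In fact, it gives a short proof of \cite[Theorem 1.5]{KLLM} with an explicit constant (Remark \ref{rem:kllm}).

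\subsection{A sufficient condition in terms of supports}\label{sec:support}

In geometric problems, one often knows where a gradient vanishes but has little information on its size. The following consequence of Theorem \ref{thm:lsi} is suited to this situation.

\begin{prop}\label{prop:support}
Let $g\ge0$ with $0<\|g\|<\infty$. Suppose that, for some $b\ge0$ and $\pi\in(0,1)$,
\begin{equation}\label{eq:support}
\P\big(g(x,\eta+\sigma)\ne0\big)\le\pi e^{b|\sigma|}\qquad\text{for all $x\in\X$ and all finite $\sigma$}.
\end{equation}
Then
\[
\varphi_g(t)\le\pi^{t/(2+b+t)}\quad(t>0),\qquad T(g)\le\frac{2+b}{b+\log(1/\pi)}.
\]
For $g=g_A$, the first bound also holds for $\E|A^0\cap A^t|/\E|A|$. For $g=|DF|$ with $F\in\dom D$, the second also holds for $\Var(F)/\En(F)$.
\end{prop}

In Section \ref{sec:app} we apply these results to Boolean percolation and to random geometric graphs, where they cover whole classes of functionals without any variance computation. The results of the present section are proved in Section \ref{sec:proofs}.

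\section{Applications}\label{sec:app}

\subsection{Large clusters in critical Boolean percolation}

Let $\eta$ be a stationary Poisson process on $\R^2$, at the critical intensity for percolation of $\bigcup_{x\in\eta}B(x,1)$. Let $L_R(\mu)$ consist of the points of $\mu$ whose occupied component has diameter at least $R$.

\begin{theorem}\label{thm:perc}
There are absolute constants $c,C>0$ such that the following holds for all $R\ge24$. Every square-integrable $F$ which depends on $\mu$ only through $L_R(\mu)$ satisfies
\[
\Var(F)\le\frac{C}{\log R}\,\En(F).
\]
Every random set with $A(\mu)\subseteq L_R(\mu)$ for all $\mu$ satisfies
\[
\E|A^0\cap A^t|\le R^{-c(t\wedge1)}\,\E|A|,\qquad t>0.
\]
\end{theorem}

For left--right crossings of a square of side $R$, this covers the maximal number of crossings using disjoint sets of discs, and the least number of discs in a crossing (set to zero if there is none). It also covers the set of centres of discs lying on a shortest crossing. For the crossing indicator itself, \cite[Theorem 3.1]{BO} gives a better, polynomial, rate of superconcentration, by an argument which uses that the functional is bounded.

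\begin{proof}
At criticality, the probability of an occupied crossing of a rectangle of any fixed aspect ratio is bounded away from $0$ and $1$, uniformly over scales at least $1$ \cite[Theorem 1.1]{ATT}. By duality and the Harris--FKG inequality, there is thus $q\in(0,1)$ such that each annulus
\[
S_j=x+\big([-2\cdot4^j,2\cdot4^j]^2\setminus(-4^j,4^j)^2\big),\qquad j\ge1,
\]
contains a vacant circuit around $x$ with probability at least $q$. A unit disc meets at most one of these annuli, so the circuit events are independent.

Let $J=\lfloor\log_4(R/6)\rfloor\ge1$, so that $S_1,\dots,S_J$ have diameter less than $R$. The disc $B(x,1)$ meets none of them, and at least $J-|\sigma|$ of them avoid all discs centred in $\sigma$. If $x\in L_R(\eta+\sigma+\delta_x)$, then none of the latter annuli contains a vacant circuit of $\eta$ around $x$. Hence
\[
\P\big(x\in L_R(\eta+\sigma+\delta_x)\big)\le(1-q)^{J-|\sigma|}.
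\]
If $x\notin L_R(\mu+\delta_x)$, then $L_R(\mu+\delta_x)=L_R(\mu)$, and so $D_xF(\mu)=0=g_A(x,\mu)$. Thus $|DF|$ and $g_A$ satisfy \eqref{eq:support} with $b=-\log(1-q)$ and $\pi=(1-q)^J$. The variance bound is trivial if $\En(F)\in\{0,\infty\}$, and Proposition \ref{prop:support} gives the rest.
\end{proof}

\subsection{Homotopy type and small components of random geometric graphs}

Let $\eta$ have intensity $s>0$ on the flat torus $\R^d/\mathbb{Z}^d$, and join two points when their distance is at most $r\in(0,1/8]$. The Vietoris--Rips complex is the clique complex of this graph. Fix $k\in\N$, and let $H(\mu)$ record
\begin{itemize}
\item the homotopy type of the Vietoris--Rips complex,
\item the set of vertices of degree less than $k$, and
\item the collection of components with at most $k$ vertices.
\end{itemize}
Call $x\in\mu$ \emph{pivotal} if $H(\mu)\ne H(\mu-\delta_x)$.

\begin{theorem}\label{thm:rgg}
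There are $c,C>0$, depending only on $d$ and $k$, with the following properties.
\begin{enumerate}
\item[(i)] Every square-integrable $F$ which depends on $\mu$ only through $H(\mu)$ satisfies
\[
\Var(F)\le\frac{C}{sr^d}\,\En(F).
\]
\item[(ii)] Every random set $A$ which selects only pivotal points satisfies
\[
\E|A^0\cap A^t|\le Ce^{-csr^d(t\wedge1)}\,\E|A|,\qquad t>0.
\]
\item[(iii)] Let $\Gamma$ be a connected graph on $k$ vertices, let $r=r_s$, and let $A_s$ be the set of vertices in components isomorphic to $\Gamma$. Assume that $\E|A_s|>0$. Then $A_s$ is chaotic if and only if $sr_s^d\to\infty$.
\end{enumerate}
\end{theorem}

For $r\le1/8$, assertion (i) contains the variance bounds of \cite[Theorems 3.2(i) and 3.3]{BO}. It applies equally to nonlocal quantities, such as the number of components, the Betti numbers, or the indicator of torsion in homology. Assertions (ii) and (iii) provide chaotic sets for $\Gamma$-components, whose existence was anticipated in \cite[Section 3.3]{BO}.

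\begin{proof}
Call $\mu$ \emph{full at $x$} if $\mu(B(z,r/8))>k$ for all $z\in B(x,r)$. We claim that then $H(\mu+\delta_x)=H(\mu)$. Every neighbour of $x$ already has degree at least $k$ in $\mu$, and $x$ has more than $k$ neighbours. So the last two items of $H$ do not change.

Adding a vertex attaches a cone over its link, and this preserves the homotopy type if the link is contractible. The link of $x$ is the clique complex on the points of $\mu$ in $B(x,r)$, and this ball is isometric to a Euclidean one. In the spirit of Kahle \cite[Section 5]{Kah}, we delete these points in order of decreasing distance from $x$. Let $y$ be a farthest remaining point, suppose that $\rho=|y-x|>r/2$, and put $m=(x+y)/2$. There is a point $y'$ of $\mu$ in $B(m,r/8)$. Since $|y'-x|\le\rho/2+r/8<\rho$, it differs from $y$ and has not been deleted. Every remaining $z$ with $|z-y|\le r$, including $y$ itself, satisfies
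\[
|z-m|^2=\tfrac12|z-x|^2+\tfrac12|z-y|^2-\tfrac14\rho^2\le\tfrac34r^2,
\]
and hence $|z-y'|\le(\sqrt3/2+1/8)r<r$. The link of $y$ in the remaining complex is therefore a cone with apex $y'$, so deleting $y$ preserves the homotopy type. At the end we are left with the points in $B(x,r/2)$, which span a nonempty simplex. This proves the claim.

Cover $B(x,r)$ by $C_d$ balls of radius $r/16$. Each $B(z,r/8)$ with $z\in B(x,r)$ contains one of them. A Poisson variable $N$ of mean $a$ satisfies $\P(N\le k)\le2^k\E2^{-N}=2^ke^{-a/2}$, and adding points preserves fullness. With $\kappa_d$ the volume of the unit ball, we obtain for every $\sigma$
\[
\P(\eta+\sigma\text{ is not full at }x)\le\pi:=2^kC_d\exp\big(-\tfrac12\kappa_d16^{-d}sr^d\big).
\]
When $sr^d$ exceeds a suitable constant, (i) and (ii) follow from Proposition \ref{prop:support} with $b=0$. Otherwise they follow from $\Var(F)\le\En(F)$ and $|A^0\cap A^t|\le|A|$, after increasing $C$.

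The points of $A_s$ in (iii) are pivotal, so (ii) gives chaos if $sr_s^d\to\infty$. Conversely, for $x\in A_s$ let $\sigma$ consist of the other vertices in its component. They form the same component with $x$ in any fresh sample that avoids the $k$ balls of radius $r_s$ around these vertices. Thus $\Theta(A_s)\ge\exp(-k-k\kappa_dsr_s^d)$, and by Corollary \ref{cor:sets}(i) with $t=1$, chaos forces $sr_s^d\to\infty$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

After recalling some standard facts in Section \ref{sec:prelim}, we prove Theorem \ref{thm:lsi} in Section \ref{sec:lsiproof}. The remaining results are derived in Sections \ref{sec:mainproof} and \ref{sec:supportproof}.

\subsection{Poisson space preliminaries}\label{sec:prelim}

The facts below can be found in \cite{Las} and \cite[Chapters 4, 18 and 20]{LP}. In sums over subconfigurations, repeated points are regarded as distinct. The Mecke formula states that, for measurable $u\ge0$,
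\begin{equation}\label{eq:mecke}
\E\sum_{\nu\le\eta,\,|\nu|=n}u(\nu,\eta-\nu)=\frac1{n!}\int_{\X^n}\E u(\delta_{y_1}+\dots+\delta_{y_n},\eta)\,\lambda^n(\dd y).
\end{equation}
For square-integrable $f$ and $\nu=\delta_{y_1}+\dots+\delta_{y_n}$, put $\hat f(\nu)=\E[D_{y_1}\cdots D_{y_n}f(\eta)]$. This is well defined for $\lambda^n$-almost every $y$. Set $a_0(f)=(\E f)^2$ and $a_n(f)=\frac1{n!}\int\hat f^{\,2}\,\dd\lambda^n$. Then
\begin{equation}\label{eq:fock}
\E f^2=\sum_{n\ge0}a_n(f),\quad
\E[f(\eta)f(\eta^t)]=\sum_{n\ge0}e^{-nt}a_n(f),\quad
\En(f)=\sum_{n\ge0}na_n(f),
\end{equation}
where the last identity holds in $[0,\infty]$. For $F\in\dom D$,
\begin{equation}\label{eq:cov}
\Var(F)=\int_0^\infty e^{-t}\int_\X\E[D_xF(\eta)D_xF(\eta^t)]\,\lambda(\dd x)\,\dd t.
\end{equation}

We also need an elementary estimate: for $a\ge2$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:integral}
\int_0^\infty e^{-t}\theta^{t/(a+t)}\,\dd t\le\frac{a}{a-2+\log(1/\theta)}.
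\end{equation}
To see this, substitute $u=t/(a+t)$. Then $\dd t=a(1+t/a)^2\,\dd u$, and $e^{-t}(1+t/a)^2\le e^{-(a-2)t/a}\le e^{-(a-2)u}$.

\subsection{Proof of Theorem \ref{thm:lsi}}\label{sec:lsiproof}

The following lemma splits a function of one bit into two parts. One part is tested against the average of the weight, and the other against the weight with the bit planted.

\begin{lemma}\label{lem:two}
Let $p\in(0,1)$, $q=1-p$ and $f_0,f_1\ge0$. Define
\begin{equation}\label{eq:uv}
m=qf_0+pf_1,\quad z=\sqrt{pq}\,(f_1-f_0),\quad u=\sqrt{m^2+z_-^2},\quad v=z_+.
\end{equation}
Then for all $w_0,w_1>0$, with $\bar w=qw_0+pw_1$,
\[
qf_0^2\log w_0+pf_1^2\log w_1\le u^2\log\bar w+v^2\log w_1+2p(f_1-f_0)^2.
\]
\end{lemma}

\begin{proof}
Put $y_0=f_0^2$ and $y_1=f_1^2-v^2/p\ge0$. Since $u^2+v^2=m^2+z^2=qf_0^2+pf_1^2$, we have $qy_0+py_1=u^2$. The assertion is therefore equivalent to
\[
\Delta:=qy_0\log\frac{w_0}{\bar w}+py_1\log\frac{w_1}{\bar w}\le2p(f_1-f_0)^2.
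\]
Let $\psi(y)=y\log y-y+1$. Young's inequality $y\log a\le\psi(y)+a-1$, applied with $y=y_i/\gamma$ and $a=w_i/\bar w$, gives
\begin{equation}\label{eq:young}
\Delta\le\gamma\big(q\psi(y_0/\gamma)+p\psi(y_1/\gamma)\big)\qquad\text{for every }\gamma>0.
\end{equation}
Moreover,
\begin{equation}\label{eq:psi}
\psi(a^2)\le2(1-a)^2\quad(0\le a\le1),\qquad \psi(1+a)\le a^2/2\quad(a\ge0).
\end{equation}
Both bounds follow from Taylor's formula. Indeed, $\psi(1)=\psi'(1)=0$, the second derivative of $a\mapsto\psi(a^2)$ is $4+4\log a\le4$ on $(0,1]$, and $\psi''\le1$ on $[1,\infty)$.

The case $f_0=f_1=0$ is trivial. If $f_1\le f_0$ and $f_0>0$, then $v=0$, and the choice $\gamma=f_0^2$ yields
\[
\Delta\le pf_0^2\,\psi(f_1^2/f_0^2)\le2p(f_1-f_0)^2.
\]
If $\ell:=f_1-f_0>0$, then $u=m>0$, and by homogeneity we may assume $m=1$. In this case $f_0=1-p\ell\in[0,1]$ and $y_1-1=q(1-f_0^2)/p\in[0,2q\ell]$. Taking $\gamma=1$ in \eqref{eq:young} and using \eqref{eq:psi}, we get
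\[
\Delta\le2qp^2\ell^2+2pq^2\ell^2=2pq\ell^2\le2p\ell^2.\qedhere
\]
\end{proof}

Let $\omega$ be a random subset of $[n]=\{1,\dots,n\}$ which contains each $i$ independently with probability $p_i\in(0,1)$. For a real function $f$ of $\omega$, write
\[
\nabla_if(\omega)=f(\omega\cup\{i\})-f(\omega\setminus\{i\}),\qquad
\En_n(f)=\sum_{i=1}^np_i\,\E(\nabla_if)^2.
\]

\begin{prop}\label{prop:cube}
Let $b\ge0$, and let $w>0$ satisfy $\E w(\omega\cup S)\le e^{b|S|}$ for all $S\subseteq[n]$. Then $\E[f^2\log w]\le(2+b)\En_n(f)$ for every $f$.
\end{prop}

\begin{proof}
We use induction on $n$. For $n=0$ the hypothesis says that $w\le1$, and the claim follows. Let $n\ge1$, $p=p_n$ and $q=1-p$. Since $\En_n(|f|)\le\En_n(f)$, we may assume $f\ge0$. For $\omega'\subseteq[n-1]$, put $f_0(\omega')=f(\omega')$ and $f_1(\omega')=f(\omega'\cup\{n\})$, and define $w_0,w_1$ in the same way. Let $m,z,u,v,\bar w$ be the functions of $\omega'$ given by Lemma \ref{lem:two}.

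The hypothesis for sets $S\not\ni n$ says exactly that $\bar w$ satisfies the hypothesis on $[n-1]$. For sets $S\ni n$, it says the same of $e^{-b}w_1$. By induction,
\begin{equation}\label{eq:ind}
\E[u^2\log\bar w]+\E[v^2\log w_1]\le(2+b)\big(\En_{n-1}(u)+\En_{n-1}(v)\big)+b\,\E v^2.
\end{equation}
For $i<n$, the triangle inequality in $\R^2$ gives $(\nabla_iu)^2\le(\nabla_im)^2+(\nabla_i(z_-))^2$. Also, $|\nabla_i(z_-)|+|\nabla_i(z_+)|=|\nabla_iz|$. Hence
\[
(\nabla_iu)^2+(\nabla_iv)^2\le(\nabla_im)^2+(\nabla_iz)^2=q(\nabla_if_0)^2+p(\nabla_if_1)^2.
\]
Finally, $v^2\le p(f_1-f_0)^2$. Combining these bounds with Lemma \ref{lem:two} and \eqref{eq:ind}, we obtain
\[
\E[f^2\log w]\le(2+b)\Big(q\En_{n-1}(f_0)+p\En_{n-1}(f_1)+p\,\E(f_1-f_0)^2\Big),
\]
and the expression in brackets equals $\En_n(f)$.
\end{proof}

\begin{remark}\label{rem:kllm}
Let $E$ be a nonempty event and $\kappa=\min_S\big(|S|-\log\P(\omega\cup S\in E)\big)$. Taking $f=\ind_E$ and $w=(e^\kappa\ind_E+\eps)/(1+\eps)$, and letting $\eps\downarrow0$, gives $\kappa\,\P(E)\le3\En_n(\ind_E)$. So if $\En_n(\ind_E)\le K\P(E)$, then some $S$ with $|S|\le3K$ satisfies $\P(\omega\cup S\in E)\ge e^{-3K}$. This is \cite[Theorem 1.5]{KLLM}, with $3$ as the absolute constant.
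\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
In the first two steps we assume that $\log w$ is bounded.

\medskip
\noindent\emph{Step 1: finite spaces.} Suppose that $\eta$ is a vector $N=(N_1,\dots,N_m)$ of independent Poisson variables with means $\lambda_j\in(0,\infty)$. Take $m$ groups of $n$ independent bits, with success probability $p_j=\lambda_j/(n+\lambda_j)$ in group $j$, and let $Y$ be the vector of group sums. For $0\le k\le n$ and $i\ge0$,
\begin{equation}\label{eq:bin}
\P\big(\mathrm{Bin}(n-k,p_j)=i\big)=\binom{n-k}{i}\Big(\frac{\lambda_j}n\Big)^i\Big(1+\frac{\lambda_j}n\Big)^{k-n}
\le\gamma_{n,j}\,e^{k\lambda_j/n}\,\P(N_j=i),
\end{equation}
where $\gamma_{n,j}=e^{\lambda_j}(1+\lambda_j/n)^{-n}\to1$. Put $\gamma_n=\prod_j\gamma_{n,j}$ and $b_n=b+\max_j\lambda_j/n$. By \eqref{eq:bin} and \eqref{eq:adm}, the weight $w(Y)/\gamma_n$ satisfies the hypothesis of Proposition \ref{prop:cube} with $b_n$ in place of $b$. Therefore
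\[
\E\Big[f(Y)^2\log\frac{w(Y)}{\gamma_n}\Big]\le(2+b_n)\sum_{j=1}^mnp_j\,\E\big(f(Y^{(j)}+e_j)-f(Y^{(j)})\big)^2,
\]
where $e_j$ is the $j$th unit vector and $Y^{(j)}$ omits one bit of group $j$. As $n\to\infty$, the mass functions of $Y$ and $Y^{(j)}$ converge to that of $N$, and by \eqref{eq:bin} they are bounded by a constant multiple of it. Dominated convergence gives \eqref{eq:lsi}.

\medskip
\noindent\emph{Step 2: general spaces.} Let $Q_1,\dots,Q_m$ be disjoint sets of finite positive measure, and let $N=(\eta(Q_j))_{j\le m}$. Define $\tilde f(N)=\E[f(\eta)\mid N]$ and $\tilde w(N)=\E[w(\eta)\mid N]$. If we condition on $N=\mathbf{k}$ and add an independent point with law $\lambda(\cdot\cap Q_j)/\lambda(Q_j)$, we obtain the law of $\eta$ given $N=\mathbf{k}+e_j$. Consequently,
\[
\tilde f(N+e_j)-\tilde f(N)=\frac1{\lambda(Q_j)}\int_{Q_j}\E[D_xf(\eta)\mid N]\,\lambda(\dd x),
\]
and Jensen's inequality gives $\En(\tilde f)\le\En(f)$. For the same reason, $\E\tilde w(N+\mathbf{k})$ is an average of $\E w(\eta+\sigma)$ over configurations $\sigma$ with $k_1+\dots+k_m$ points. So $\tilde w$ is $b$-admissible for $N$, and Step 1 yields
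\[
\E[\tilde f(N)^2\log\tilde w(N)]\le(2+b)\En(f).
\]
As $\X$ is Borel and $\lambda$ is $\sigma$-finite, there is a sequence of such families for which $\sigma(N)$ increases to $\sigma(\eta)$, up to null sets. Along this sequence, martingale convergence gives $\tilde f(N)\to f(\eta)$ in $L^2$, and $\log\tilde w(N)\to\log w(\eta)$ boundedly and almost surely. This proves \eqref{eq:lsi}.

\medskip
\noindent\emph{Step 3: general weights.} If $w$ is $b$-admissible, then so is $((w\wedge n)+\eps)/(1+\eps)$. Applying Step 2 and letting $n\uparrow\infty$, we get
\[
\E[f^2\log(w+\eps)]\le(2+b)\En(f)+\log(1+\eps)\,\E f^2.
\]
The choice $\eps=1$ gives the integrability assertion, and $\eps\downarrow0$ gives \eqref{eq:lsi}. The entropy bound is the case $w=f^2$.

\medskip
\noindent\emph{Step 4: the constant.} Let $\lambda(\X)=1$ and $N=\eta(\X)$. For $0\ne\beta\le b$, put $y=(e^\beta-1)/\beta$. The weight $w=\exp(\beta N-e^\beta+1)$ is $b$-admissible. For $f=y^Ne^{-(y^2-1)/2}$, we have $\En(f)=(y-1)^2$ and $\E[f^2\log w]=\beta y(y-1)$, so that
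\[
\frac{\E[f^2\log w]}{\En(f)}=\frac{\beta(e^\beta-1)}{e^\beta-1-\beta}.
\]
This ratio tends to $2$ as $\beta\uparrow0$, and it exceeds $b$ when $\beta=b>0$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:criterion}}\label{sec:mainproof}

Fix $g\ge0$ with $0<\|g\|<\infty$, and put $a_n=\int_\X a_n(g(x,\cdot))\,\lambda(\dd x)$. By \eqref{eq:fock},
\begin{equation}\label{eq:spec}
\|g\|^2=\sum_na_n,\qquad \varphi_g(t)\|g\|^2=\sum_ne^{-nt}a_n,\qquad T(g)\|g\|^2=\sum_n\frac{a_n}{n+1}.
\end{equation}
We shall apply Theorem \ref{thm:lsi} to the process $\xi$ of surviving points in \eqref{eq:coupling}. For fixed $t>0$, let
\[
h(x,\mu)=\E g(x,\mu+\zeta),\qquad
\Q(\dd x,\dd\mu)=\frac{h(x,\mu)^2}{\varphi_g(t)\|g\|^2}\,\lambda(\dd x)\,\P(\xi\in\dd\mu).
\]
Since $\eta$ and $\eta^t$ are conditionally independent given $\xi$, we have $\E h(x,\xi)^2=\E[g(x,\eta)g(x,\eta^t)]$. Thus $\Q$ is a probability measure.

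\begin{lemma}\label{lem:key}
Let $w:\X\times\Nb\to[0,\infty]$ be measurable, and suppose that each $w(x,\cdot)$ is $b$-admissible for $\xi$. Then
\[
\E_\Q\log w\le\frac{2+b}{t}\log\frac1{\varphi_g(t)}
\qquad\text{and}\qquad
\E_\Q[1/w]\ge\varphi_g(t)^{(2+b)/t}.
\]
\end{lemma}

\begin{proof}
We have $\E h(x,\xi+\sigma)=\E g(x,\eta+\sigma)$ for every $\sigma$. Hence $h(x,\cdot)$, as a functional of $\xi$, has the same expected iterated differences as $g(x,\cdot)$ has as a functional of $\eta$. Let $\En_\xi$ denote the energy associated with $\xi$. As $\xi$ has intensity measure $e^{-t}\lambda$, \eqref{eq:fock} gives
\[
\int_\X\En_\xi(h(x,\cdot))\,\lambda(\dd x)=\sum_nne^{-nt}a_n<\infty.
\]
Apply Theorem \ref{thm:lsi} to $\xi$ and $f=h(x,\cdot)$, and integrate over $x$. With the weight $(1+w)/2$, this shows that $(\log w)_+$ is $\Q$-integrable. With the weight $w$, it gives
\[
\E_\Q\log w\le(2+b)\sum_nn\alpha_n,\qquad\text{where }\alpha_n=\frac{e^{-nt}a_n}{\varphi_g(t)\|g\|^2}.
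\]
By \eqref{eq:spec}, $\sum_n\alpha_n=1$ and $\sum_ne^{nt}\alpha_n=1/\varphi_g(t)$. Jensen's inequality therefore yields $t\sum_nn\alpha_n\le\log(1/\varphi_g(t))$, which proves the first claim. The second follows from $\E_\Q[1/w]\ge\exp(-\E_\Q\log w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $G(x,\sigma)=\E g(x,\eta+\sigma)$.

We begin with the lower bounds. Fix $x$ such that $f=g(x,\cdot)$ is square-integrable. By \eqref{eq:mecke}, almost surely $G(x,\sigma)$ is finite for every finite $\sigma\le\eta$. For such $\sigma$, inclusion--exclusion gives $G(x,\sigma)=\sum_{\nu\le\sigma}\hat f(\nu)$. By the Cauchy--Schwarz inequality,
\[
G(x,\sigma)^2\le(1+e)^{|\sigma|}\sum_{\nu\le\sigma}e^{-|\nu|}\hat f(\nu)^2.
\]
Since $1+e\le e^2$, it follows that $Mg(x,\eta)^2\le\sum_{\nu\le\eta}e^{-|\nu|}\hat f(\nu)^2$. Taking expectations by \eqref{eq:mecke} and integrating over $x$, we obtain
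\begin{equation}\label{eq:max}
\|Mg\|^2\le\sum_ne^{-n}a_n=\varphi_g(1)\|g\|^2.
\end{equation}
Hence $\Theta(g)^2\le\|Mg\|^2/\|g\|^2\le\varphi_g(1)$. By \eqref{eq:spec}, $\varphi_g(1)\le\varphi_g(t)$ for $t\le1$. Also $\varphi_g(1)\le T(g)$, because $e^{-n}\le1/(n+1)$.

For the upper bounds, let $w=h/Mg$ where $0<Mg<\infty$, and $w=0$ elsewhere. We check that $w(x,\cdot)$ is $1$-admissible for $\xi$. The configuration $\xi+\sigma$ contains $\sigma$, so $Mg(x,\xi+\sigma)\ge e^{-|\sigma|}G(x,\sigma)$. If $0<G(x,\sigma)<\infty$, this gives
\[
\E w(x,\xi+\sigma)\le\frac{e^{|\sigma|}}{G(x,\sigma)}\,\E h(x,\xi+\sigma)=e^{|\sigma|}.
\]
If $G(x,\sigma)\in\{0,\infty\}$, then $w(x,\xi+\sigma)=0$ almost surely.

Next, $0<Mg<\infty$ holds $\Q$-almost surely. Positivity follows from $Mg(x,\cdot)\ge\E h(x,\xi)$, and finiteness from $Mg(x,\xi)\le Mg(x,\xi+\zeta)$ and \eqref{eq:max}. Using this monotonicity of $Mg$ once more, we find
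\begin{align*}
\E_\Q[1/w]&=\frac1{\varphi_g(t)\|g\|^2}\int_\X\E\big[h(x,\xi)Mg(x,\xi)\big]\,\lambda(\dd x)\\
&=\frac1{\varphi_g(t)\|g\|^2}\int_\X\E\big[g(x,\xi+\zeta)Mg(x,\xi)\big]\,\lambda(\dd x)
\le\frac{\Theta(g)}{\varphi_g(t)}.
\end{align*}
Lemma \ref{lem:key} with $b=1$ now gives $\varphi_g(t)^{1+3/t}\le\Theta(g)$ for every $t>0$, which is the upper bound in \eqref{eq:main}. The upper bound in \eqref{eq:mainT} follows from \eqref{eq:integral} with $a=3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
Let $g=g_A$, so that $\|g\|^2=\E|A|$. As $\lambda$ is diffuse, $\eta\cap\eta^t=\xi$ almost surely. The Mecke formula for $\xi$ shows that, for measurable $u\ge0$,
\begin{equation}\label{eq:surv}
\E\sum_{x\in A^0\cap A^t}u(x,\xi-\delta_x)=e^{-t}\int_\X\E\big[h(x,\xi)^2u(x,\xi)\big]\,\lambda(\dd x)
=e^{-t}\varphi_g(t)\,\E|A|\;\E_\Q u.
\end{equation}
In particular, $\E|A^0\cap A^t|=e^{-t}\varphi_g(t)\E|A|$, and (i) is a restatement of \eqref{eq:main}.

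If $A_s$ is chaotic, then (i) with $t=1$ gives $\Theta(A_s)\to0$. Conversely, suppose that $\Theta(A_s)\to0$. The upper bound in \eqref{eq:main}, valid for all $t$, gives chaos with $\delta_s=(\log(1/\Theta(A_s)))^{-1/2}$ and $\eps_s=\Theta(A_s)^{\delta_s/(3+\delta_s)}$. Now let $\beta_k$ be the expected number of points of $A$ with a $k$-witness, divided by $\E|A|$. A point with a $k$-witness has cost at most $2k$, and a point without one has cost at least $k$. Thus
\[
e^{-2k}\beta_k\le\Theta(A)\le\beta_k+e^{-k},
\]
and (ii) follows.

By \eqref{eq:surv}, the left-hand side of (iii) equals $\E_\Q c_A$. With $w$ as in the proof of Theorem \ref{thm:main}, we have $c_A=\log w+\log(1/h)$, $\Q$-almost surely. Since $g=g^2$, Jensen's inequality gives
\[
\E_\Q\log(1/h)\le\log\E_\Q[1/h]=\log(1/\varphi_g(t)).
\]
Adding the first bound of Lemma \ref{lem:key} proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
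By \eqref{eq:cov},
\begin{equation}\label{eq:varT}
\Var(F)\le T(|DF|)\,\En(F),
\end{equation}
with equality if $F$ is monotone. All assertions except \eqref{eq:tal} thus follow from \eqref{eq:mainT}. For \eqref{eq:tal}, fix a set $Q$ with $0<\lambda(Q)<\infty$ and a point $x$ with $0<\E(D_xF)^2<\infty$. Applying \eqref{eq:mainT} to the function $(y,\mu)\mapsto\ind_Q(y)|D_xF(\mu)|$ gives
\[
\int_0^\infty e^{-t}\,\E|D_xF(\eta)D_xF(\eta^t)|\,\dd t\le\frac{3\,\E(D_xF)^2}{1+\log(1/\theta(x))}.
\]
It remains to integrate over $x$ and use \eqref{eq:cov}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:support}}\label{sec:supportproof}

Keep the notation of Section \ref{sec:mainproof}, and put $p(x,\mu)=\P(g(x,\mu+\zeta)\ne0)$. By \eqref{eq:support}, the weight $w=p/\pi$ is $b$-admissible for $\xi$ for every $x$. The Cauchy--Schwarz inequality gives
\[
h(x,\mu)^2\le p(x,\mu)\,\E g(x,\mu+\zeta)^2,
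\]
and therefore $\E_\Q[1/w]\le\pi/\varphi_g(t)$. By Lemma \ref{lem:key}, $\varphi_g(t)^{1+(2+b)/t}\le\pi$, which is the first bound. The second follows from \eqref{eq:integral} with $a=2+b$. The statements about sets and functionals follow from \eqref{eq:surv} and \eqref{eq:varT}. \qed

\end{document}
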